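# Stability and locality of core-periphery scores in hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypergraph core score of Tudisco and Higham depends on two exponents $p>q>1$ and is unique on every hypergraph without isolated nodes. We ask whether the score of an individual node is also stable under small relative errors in the weights, and whether it is determined by the part of the hypergraph near that node. Consider hypergraphs with $n$ nodes, hyperedges of size at most $r$, weights at least one and bounded weighted degrees. We show that both properties hold for every degree bound if and only if $p\ge q+(1-2/r)(q-1)$. Below this threshold the componentwise condition number is $O(n^{\omega_r}\log n)$ for an explicit $\omega_r>0$, and no smaller exponent is valid for every degree bound. For arbitrary positive weights, the condition number is uniformly bounded if and only if $p>2q-1$. For rational exponents and binary-encoded weights, ordering two nodes with well-separated scores is in NC when $p>2q-1$ and is P-hard when $q<p<2q-1$.

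## 1. Introduction

Core-periphery detection seeks to order the nodes of a network so that most interactions involve a node near the top [2]. Extending their method for graphs [12], Tudisco and Higham [14] score the nodes of a hypergraph with weights $\xi_e$ by solving

$$
\max_{x\ge0,\ \|x\|_p=1} f(x),\qquad f(x)=\sum_{e\in E}\xi_e\,\|x|_e\|_q. \tag{1.1}
$$

They compute the solution with a nonlinear power iteration, HyperNSM. They observe that their earlier theory of hypergraph centrality [13] requires $p\ge 2q-1$, whereas the solution is unique whenever $p>q$. Their experiments use $(p,q)=(11,10)$, which satisfies only the weaker condition.

In this work we ask what is lost between these two conditions. Scores are used to rank individual nodes, so it matters whether each entry can be trusted. How far can one score move when every weight carries a small relative error? Can the order of two adjacent nodes depend on data arbitrarily far away?

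Both questions are governed by the threshold

$$
p_r=q+\Big(1-\frac2r\Big)(q-1), \tag{1.2}
$$

where $r$ bounds the hyperedge size. Note that $p_2=q$ and $p_r\to 2q-1$ as $r\to\infty$. The two conditions compared in [14] are therefore the endpoints of a family of sharp thresholds. When weights and degrees are bounded, instability is a higher-order effect, which requires hyperedges with at least three nodes.

Stability has been studied for linear centralities, including eigenvector methods [8] and matrix functions [9]. For core scores, the closest results we know are the convergence conditions of [13] and of Bergermann, Stoll and Tudisco [1]. On the present problem these arguments reach only $2q-1$ and take no account of hyperedge size. A contraction estimate in [14, Appendix A] would cover all $p>q$, but we show in §6 that it cannot hold in that generality. In convex optimization, Moallemi and Van Roy [7] obtain decay of influence from scaled diagonal dominance, and Rebeschini and Tatikonda [10] develop a general notion of locality and establish it for network flows on expanders. We are not aware of an earlier sharp threshold or growth exponent for the sensitivity of core scores.

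Our proofs adapt ideas from other settings. The locality argument is a comparison of Dobrushin type [4] after a change of variables, as in the potential method for spin systems [5, 11]. The parity effect on trees is analogous to non-uniqueness in the hard-core model [15]. Testing a linear equation against a power of its solution is a standard technique for Markov operators [6]. The main new ingredient is a weighted inequality on a single hyperedge, Lemma A.1, which makes this technique sharp for each $r$.

We set up the problem in §2. Locality is treated in §3 and the condition number in §4. In §5 we compare with graphs and allow arbitrary weights. Consequences for HyperNSM appear in §6 and conclusions in §7. The longest proof is in Appendix A.

Our contributions are:

- the exact threshold $p_r$ for stability and locality to hold on all classes with bounded weights and degrees (Theorems 3.1 and 4.1);
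- the exact worst-case growth exponent of the condition number over these classes, for every $r\ge3$ and $q<p<p_r$ (Theorem 4.1);
- transitions at $p=2q-1$ in conditioning and in parallel complexity when the weights are unrestricted (Theorems 5.1 and 5.2).

## 2. Motivation

Let $H=(V,E,\xi)$ have $n$ nodes, none of them isolated. Every hyperedge has at least two nodes and a weight $\xi_e>0$. Nodes are adjacent if they share a hyperedge, and distances refer to this adjacency. Throughout, $p>q>1$ are fixed and

$$
a=p-q,\qquad b=q-1,\qquad \beta=b/a .
$$

We write $\mathcal H(r,\Delta)$ for the class of hypergraphs in which $|e|\le r$ and $\xi_e\ge1$ for all $e$, and $\sum_{e\ni i}\xi_e\le\Delta$ for all $i$. A common rescaling of the weights does not change the solution of (1.1), so the choice $\xi_e=1/|e|$ of [14] is covered.

It is convenient to remove the normalization. We call $x>0$ the *score* of $H$ if

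$$
x_i^{a}=\sum_{e\ni i}c_e\quad\text{for all } i,\qquad\text{where } c_e=\xi_e\,\|x|_e\|_q^{-b}. \tag{2.1}
$$

We also put $u_i=x_i^q$, $u(e)=\sum_{i\in e}u_i$ and $\alpha_{ie}=u_i/u(e)$. The existence and uniqueness statement below is from [14]. We include a direct proof.

**Lemma 2.1.** *Equation (2.1) has a unique positive solution $x$. It depends smoothly on $\xi$, and $x^\star=x/\|x\|_p$ solves (1.1). On $\mathcal H(r,\Delta)$, all entries of $x$ lie between $x_-=(r^{1/q}x_+)^{-\beta}$ and $x_+=\Delta^{1/(p-1)}$.*

*Proof.* In the variables $u\ge0$,

$$
f(x)-\frac1p\|x\|_p^p=\sum_e\xi_e\,u(e)^{1/q}-\frac1p\sum_iu_i^{p/q}
$$

is strictly concave and tends to $-\infty$ at infinity. Its maximizer is positive, because raising a zero entry to a small $t$ gains at least a constant times $t$ and costs $t^{p/q}/p$. The stationarity condition is (2.1). The Hessian is negative definite, which gives smoothness.

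Maximizing first along rays shows that $x^\star$ solves (1.1) and that $\|x\|_p^{p-1}=f(x^\star)$. Finally, (2.1) gives $x_i^a\le\Delta x_i^{-b}$, and then $x_i^a\ge(r^{1/q}x_+)^{-b}$. ∎

Equation (2.1) describes a competition. A node with a high score reduces the contribution $c_e$ that its hyperedges make to their other members. Those members then have lower scores, which raises the scores of their other neighbours. We want to know when this alternating effect dies out.

The *componentwise condition number* is

$$
\kappa(H)=\max_i\sum_{e\in E}\Big|\frac{\partial\log x_i}{\partial\log\xi_e}\Big| .
$$

Using $x^\star$ in place of $x$ changes $\kappa$ by at most $1/(p-1)$, since $f(x^\star)$ is monotone and one-homogeneous in $\xi$. Differentiating (2.1), the derivative $y$ of $\log x$ along a direction $\eta$ in $\log\xi$ satisfies

$$
\sum_{e\ni i}c_e\,(y_i+\beta\bar y_e)=\frac1a\sum_{e\ni i}c_e\,\eta_e,\qquad \bar y_e=\sum_{j\in e}\alpha_{je}\,y_j. \tag{2.2}
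$$

Thus $\kappa(H)$ is the maximum of $\|y\|_\infty$ over $\|\eta\|_\infty\le1$.

Two hypergraphs $H,H'$ *agree to distance $R$ around $i$* if every node within distance $R$ of $i$ lies in the same hyperedges, with the same weights, in both. The score is *local* on a class if such agreement forces $|\log(x_i/x_i')|\to0$ as $R\to\infty$, uniformly over the class.

## 3. The locality threshold

Let

$$
\rho=\frac{(r-1)\beta}{r+\beta}.
$$

The conditions $p\ge p_r$, $(r-2)\beta\le r$ and $\rho\le1$ are equivalent.

For $d\ge3$, let $T_L$ be the unweighted $r$-uniform hypertree of depth $L$ in which every node of depth less than $L$ has degree $d$. Each hyperedge consists of one node at some depth $k$ and $r-1$ new nodes at depth $k+1$.

**Theorem 3.1.** *Let $r\ge2$ and $p>q>1$.*

*(i) Suppose $p\ge p_r$. For every $\Delta$ there are $C$ and $\varrho<1$ such that $\kappa\le C$ on $\mathcal H(r,\Delta)$ and*

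$$
|\log(x_i/x_i')|\le C\varrho^R
$$

*whenever $H,H'\in\mathcal H(r,\Delta)$ agree to distance $R$ around $i$. If $p>p_r$, we may take $\varrho=\rho$.*

*(ii) Suppose $p<p_r$, and choose $d\ge3$ with $\beta(1-2/d)(1-2/r)>1$. There are $\bar x,\delta>0$, independent of $L$, such that a node of depth $k$ in $T_L$ has score at least $\mathrm e^{\delta}\bar x$ if $L-k$ is odd, and at most $\mathrm e^{-\delta}\bar x$ if $L-k$ is even. In particular, the score is not local on $\mathcal H(r,d)$.*

In case (ii), adding one layer at an arbitrarily large distance reverses the order of the root and its neighbours, with a fixed margin.

*Proof.* (i) Constants in this proof depend only on $p,q,r,\Delta$. Put $\sigma=(1+\beta)/(r+\beta)\in(0,1)$. For any probability vector $\alpha$ on a hyperedge $e\ni i$, the weighted AM–GM inequality gives

$$
\begin{aligned}
\beta\sum_{j\in e\setminus\{i\}}\alpha_i^{\sigma}\alpha_j^{1-\sigma}
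&\le\beta\big[(|e|-1)\sigma\alpha_i+(1-\sigma)(1-\alpha_i)\big]\\
&=\rho\,(1+\beta\alpha_i)-\beta\sigma(r-|e|)\alpha_i .
\end{aligned}\tag{3.1}
$$

We compare the two scores in the variables $v=u^\sigma$, and set $h=v-v'$. Call $i$ *matched* if it lies in the same hyperedges in $H$ and $H'$, and $\eta_e=\log(\xi_e/\xi'_e)$ satisfies $|\eta_e|\le\epsilon$ for each of them.

Let $i$ be matched. For $t\in[0,1]$, interpolate $v$ and $\log\xi$ linearly from $H'$ to $H$, and let $\phi_e(t)=\xi_e\,u_i^{-a/q}u(e)^{-b/q}$ along this path. By (2.1), $\sum_{e\ni i}\phi_e$ equals one at both endpoints. Since $v_i/v_j=(\alpha_{ie}/\alpha_{je})^\sigma$,

$$
\frac{d\phi_e}{dt}=\phi_e\eta_e-\mu_e\Big[(1+\beta\alpha_{ie})h_i+\beta\sum_{j\in e\setminus\{i\}}\alpha_{ie}^{\sigma}\alpha_{je}^{1-\sigma}h_j\Big],
\qquad \mu_e=\frac{a\,\phi_e}{q\sigma v_i}.
$$

Define

$$
A_i=\sum_{e\ni i}\int_0^1\mu_e(1+\beta\alpha_{ie})\,dt,\qquad
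K_{ij}=\frac{\beta}{A_i}\sum_{e\ni i,j}\int_0^1\mu_e\,\alpha_{ie}^{\sigma}\alpha_{je}^{1-\sigma}\,dt\quad(j\ne i).
$$

By Lemma 2.1, the quantities $\phi_e,\mu_e,\alpha_{je}$ lie between positive constants, and at most $\Delta$ hyperedges contain $i$. Summing over $e\ni i$ and integrating gives

$$
\Big|h_i+\sum_{j\ne i}K_{ij}h_j\Big|\le C\epsilon. \tag{3.2}
$$

Moreover, $K_{ij}\ge k_0>0$ for adjacent $i,j$, and $\sum_jK_{ij}\le\rho$ by (3.1).

If $\rho<1$, we obtain $|h_i|\le\rho\max_{j\sim i}|h_j|+C\epsilon$.

If $\rho=1$, then $r\ge3$. Suppose that $i$ and its neighbours are matched. If $i$ lies in a hyperedge with fewer than $r$ nodes, the last term of (3.1) bounds $\sum_jK_{ij}$ away from one. Otherwise some hyperedge contains three distinct nodes $i,j,l$. In (3.2), replace $h_j$ using the corresponding relation at $j$. Before terms are collected, the absolute values of the coefficients expressing $h_i$ sum to at most one. But $h_l$ occurs with both $-K_{il}$ and $K_{ij}K_{jl}$, so collecting terms reduces this sum by at least $2k_0^2$. In either case,

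$$
|h_i|\le\varrho_0\max_{\operatorname{dist}(i,j)\le2}|h_j|+C\epsilon
$$

for a constant $\varrho_0<1$.

For locality, take $\epsilon=0$ and iterate the relevant inequality within the ball, using $|h_j|\le x_+^{q\sigma}$ and $|\log(x_i/x_i')|\le C|h_i|$. For the condition number, let $H'$ be a small reweighting of $H$. Its weights are at least $1/2$ and its weighted degrees at most $2\Delta$, which only changes the constants. Every node is matched, so $\|h\|_\infty\le C\epsilon$. Now let $\epsilon\to0$.

(ii) We seek a solution with value $x_k$ at depth $k$. Put $c_k=(x_k^q+(r-1)x_{k+1}^q)^{-b/q}$. Then (2.1) reads $F_k=1$, where

$$
F_0=d\,c_0\,x_0^{-a},\qquad F_k=\big(c_{k-1}+(d-1)c_k\big)x_k^{-a}\quad(0<k<L),\qquad F_L=c_{L-1}x_L^{-a}.
$$

Each $F_k$ decreases strictly from $\infty$ to $0$ as a function of $x_k$, and is nonincreasing in $x_{k\pm1}$. Let $J(x)_k$ be the value of $x_k$ that solves $F_k=1$ with the other entries fixed. With $s_k=(-1)^{L-k+1}$, the continuous map $J$ preserves the order defined by $s_kx_k\le s_kx_k'$ for all $k$.

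Let $\bar x^{\,p-1}=d\,r^{-b/q}$ and $\tilde x_k=\bar x\,\mathrm e^{s_k\delta}$. At $\tilde x$ we have

$$
s_k\log F_k=
\begin{cases}
\delta\,[\,b(1-2/r)-a\,]+O(\delta^2), & k=0,\\
\delta\,[\,b(1-2/r)(1-2/d)-a\,]+O(\delta^2), & 0<k<L,\\
\log d+O(\delta), & k=L.
\end{cases}
$$

All three expressions are positive for a small $\delta>0$ independent of $L$. Hence $s_kJ(\tilde x)_k\ge s_k\tilde x_k$, and the iterates of $J$ from $\tilde x$ are monotone in this order. After two steps they lie in $[x_-,x_+]$, with $\Delta=d$, by the estimates in Lemma 2.1. Their limit solves (2.1), so it is the score, and it satisfies the stated inequalities. Finally, $T_L$ and $T_{L+1}$ agree to distance $L-1$ around the root. ∎

## 4. Growth of the condition number

We now quantify the loss of stability when $q<p<p_r$. For $0<g<\min(D,\Lambda)$, let

$$
\Gamma(g,D,\Lambda)=\frac{g\,(1+D)(1+\Lambda)}{(D-g)(\Lambda-g)},
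$$

and define

$$
\omega_r=\omega_r(\beta)=\sup\Big\{\frac{\log g}{\log(D\Lambda)}\ :\ 1<g<\min(D,\Lambda),\ \ \Lambda\le r-1,\ \ \Gamma(g,D,\Lambda)=\beta\Big\}. \tag{4.1}
$$

We call the triples in (4.1) *admissible*. Such a triple will describe a layered hypergraph. Moving outwards, the layers grow at rate $D\Lambda$. Moving inwards, a perturbation is amplified at rate $g$.

The function $\Gamma$ increases to infinity in $g$, and the infimum of $\Gamma(1,D,\Lambda)$ over $D>1$ and $1<\Lambda\le r-1$ is $r/(r-2)$. Hence admissible triples exist exactly when $p<p_r$. In that case $0<\omega_r\le1/2$, because $D\Lambda>g^2$. The following is our main result, and it is proved in Appendix A.

**Theorem 4.1.** *Let $r\ge3$ and $1<q<p<p_r$.*

*(i) For every $\Delta$ there is $C$ such that every $H\in\mathcal H(r,\Delta)$ with $n$ nodes satisfies*

$$
\kappa(H)\le C\,n^{\omega_r}\log n .
$$

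*(ii) For every $\omega<\omega_r$ there are $\Delta,\delta>0$ and hypergraphs $H\in\mathcal H(r,\Delta)$, with $n$ arbitrarily large, such that $\kappa(H)\ge n^{\omega}$. Moreover, each has a node whose score can be multiplied by $\mathrm e^{z}$, for any $|z|\le\delta$, by changing each $\log\xi_e$ by at most $|z|\,n^{-\omega}$.*

The second assertion of (ii) shows that the effect persists for finite perturbations. In two disjoint copies of $H$, relative weight errors of order $n^{-\omega}$ can put either of two nodes ahead of the other by a fixed factor.

Taking $D=\Lambda=2$ in (4.1) shows that $\omega_r\to1/2$ as $p\downarrow q$, for every $r\ge3$.

## 5. Comparison with the graph setting

Since $p_2=q$, the graph score of [12] is stable and local on $\mathcal H(2,\Delta)$ for every $p>q$. The constants in Theorem 3.1 depend on $\Delta$, however. When the weights may range over many scales, graphs attain the same worst case as general hypergraphs.

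**Theorem 5.1.** *The supremum of $\kappa$ over all positively weighted hypergraphs is $1/(p-2q+1)$ if $p>2q-1$, and is infinite if $q<p\le2q-1$. The supremum over weighted paths is the same.*

*Proof.* At a node maximizing $|y_i|$, equation (2.2) gives $(a-b)\|y\|_\infty\le\|\eta\|_\infty$. This is the upper bound, as $a-b=p-2q+1$.

For the lower bound, take the path with edges $e_k=\{k,k+1\}$, $0\le k<L$. Prescribe $c_{e_k}=\theta^k$, and define $x$ and then $\xi$ by (2.1). As $\theta\to0$, the system (2.2), with row $i$ multiplied by $a/x_i^a$, tends to the nonsingular system

$$
ay_k+\tfrac b2(y_0+y_1)=\eta_{e_0}\quad(k=0,1),\qquad ay_k+by_{k-1}=\eta_{e_{k-1}}\quad(k\ge2).
$$

Take $\eta_{e_0}=0$ and $\eta_{e_k}=(-1)^k$ for $k\ge1$. Then $|y_L|=a^{-1}\sum_{l=0}^{L-2}\beta^l$. Let $L\to\infty$. ∎

This amplification can also simulate a sequential computation. In the problem CORE ORDER, we are given a hypergraph with positive integer weights in binary, and two nodes. We are promised that one of their scores is at least twice the other, and must decide which is larger.

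**Theorem 5.2.** *Fix rational $p>q>1$. If $p>2q-1$, then CORE ORDER can be solved in NC. If $p<2q-1$, it is P-hard under logspace reductions, even for graphs.*

*Proof.* Suppose first that $\beta<1$, and let $\ell$ be the input length. The map

$$
G(z)_i=\frac1a\log\sum_{e\ni i}\xi_e\Big(\sum_{j\in e}\mathrm e^{qz_j}\Big)^{-b/q}
$$

is a $\beta$-contraction in the maximum norm, with fixed point $\log x$, and $\|G(0)\|_\infty=O(\ell)$. Thus $O(\log\ell)$ iterations, each computed to a small constant absolute error, give $\log x$ to within $1/4$. This decides the instance. After the largest term is factored out of each sum, an iteration needs only parallel arithmetic on $O(\log\ell)$-bit numbers.

Now suppose $b>a$. For a graph on $\{1,\dots,m\}$, define $I$ by the rule that $v\in I$ if and only if no neighbour $w<v$ is in $I$. Deciding whether $m\in I$ is P-complete [3].

Fix an integer $K\ge(p-1)/a>2$. Choose a power of two $N$, of size polynomial in $m$, such that $N^a$ and $N^b$ are integer powers of two and

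$$
N^{b-a}\ge2(3m)^{\beta},\qquad N\ge4(3m)^{1/a}.
$$

Give each edge $\{w,v\}$ with $w<v$ the weight $N^{-K(av+bw)}$. Attach a leaf $v'$ to each $v$, with weight $N^{-(p-1)(Kv+1)}$. Put $X_v=N^{Kv}x_v$.

By (2.1), $x_{v'}\le x_v$. The leaf edge therefore gives $(NX_v)^{p-1}\ge1/2$, and so $X_v^{-b}\le2N^b$. At most $m$ edges join $v$ to $v'$ or to a later node, and none is heavier than the leaf edge. Each contributes at most $N^{-(p-1)}X_v^{-b}\le2N^{-a}$ to $X_v^a$. An edge from an earlier node $w$ contributes between

$$
\tfrac12\max(X_w,\,N^{-K}X_v)^{-b}\qquad\text{and}\qquad X_w^{-b}.
$$

We claim, by induction on $v$, that $X_v^a\le3mN^{-a}$ for $v\in I$ and $X_v\ge N$ for $v\notin I$. If $v\in I$, all its earlier neighbours have $X_w\ge N$, so

$$
X_v^a\le2mN^{-a}+mN^{-b}\le3mN^{-a}.
$$

If $v\notin I$, some earlier neighbour has $X_w\le(3m)^{1/a}/N$. Were $X_v<N$, we would have $N^{-K}X_v<1/N$, and hence $X_v^a\ge\frac12(3m)^{-\beta}N^b\ge N^a$. This contradiction proves the claim.

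Finally, add a separate edge of weight $N^{-(p-1)Km}$. The score of either endpoint, multiplied by $N^{Km}$, lies in $(1/2,1)$. Comparing it with node $m$ satisfies the promise and decides whether $m\in I$. After a common rescaling, the weights are powers of two with $O(m\log m)$ bits, and they can be written in logarithmic space. ∎

## 6. Consequences for the nonlinear spectral method

### 6.1. The exponents $(p,q)=(11,10)$

Here $\beta=9$ and $p_3=13$, so these exponents are below the threshold for every $r\ge3$. Theorem 3.1(ii) already applies to unweighted 3-uniform hypertrees of maximum degree four. The following triples can be checked directly in (4.1).

| $r$ | admissible $(g,D,\Lambda)$ | lower bound on $\omega_r$ |
|---|---|---|
| 3 | $(4/3,\ 6,\ 2)$ | $\log(4/3)/\log12>0.115$ |
| 5 | $(2,\ 23/4,\ 4)$ | $\log2/\log23>0.221$ |
| 15 | $(4,\ 14,\ 14)$ | $\log2/\log14>0.262$ |

These are worst-case statements. They do not imply that the datasets in [14] are ill conditioned.

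### 6.2. Entrywise convergence

One step of HyperNSM replaces $x_i$ by $\big(x_i^{b}\sum_{e\ni i}\xi_e\|x|_e\|_q^{-b}\big)^{1/(p-1)}$ and then normalizes in the $p$-norm. Let $d_T(x,x')=\|\log x-\log x'\|_\infty$ denote the Thompson distance.

**Corollary 6.1.** *Let $q<p<2q-1$. There are $C,c,\delta>0$ and arbitrarily large unweighted hypergraphs, with bounded degrees and hyperedge sizes, on which the iterates from the normalized constant vector satisfy*

$$
d_T(x^{(0)},x^\star)\le C\qquad\text{and}\qquad d_T(x^{(k)},x^\star)\ge\delta\quad\text{for all }k\le c\log n .
$$

*Proof.* Choose $r$ with $p<p_r$, and use $T_L$ from Theorem 3.1(ii), for which $L=\Theta(\log n)$. The initial distance is at most $\log(x_+/x_-)$. By induction, $x^{(k)}$ is constant on the nodes of depth at most $L-k$. So for $k<L$ the root is tied with its neighbours, while their true log-scores differ by at least $2\delta$. ∎

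Appendix A of [14] asserts that the iteration contracts $d_T$ by the factor $(q-1)/(p-1)$ on every hypergraph. Corollary 6.1 excludes any contraction factor below one that is independent of the hypergraph when $q<p<2q-1$. The derivation in [14] treats the Jacobian of $\nabla f$ as entrywise nonnegative, whereas its entries for adjacent nodes are negative. Allowing for the signs introduces a factor of two, as appears in [1], and $2(q-1)/(p-1)<1$ is precisely the condition $p>2q-1$.

Existence and uniqueness are unaffected, by Lemma 2.1. The corollary also does not contradict an asymptotic convergence rate on a fixed hypergraph.

## 7. Conclusion

We set out to determine when individual entries of the core score are reliable. The findings are as follows.

- With bounded weights and degrees, the condition $p\ge q+(1-2/r)(q-1)$ guarantees stability and locality. It is the weakest condition that does so for every degree bound.
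- Below this threshold, the worst-case condition number over these classes has growth exponent $\omega_r$.
- With unrestricted weights, conditioning and parallel complexity both change at $p=2q-1$.

We have not determined the threshold for each fixed $\Delta$, whether the logarithm in Theorem 4.1 is needed, or the complexity of CORE ORDER at $p=2q-1$.

## Appendix A. Proof of the main result

We prove Theorem 4.1. Write $y^{\langle s-1\rangle}=|y|^{s-1}\operatorname{sign}(y)$.

### A.1. An inequality on one hyperedge

**Lemma A.1.** *Let $r\ge3$, $\beta>r/(r-2)$ and $s=1/\omega_r(\beta)\ge2$. There is $\gamma\in[0,s-1]$ with the following property. For every probability vector $\alpha$ with at most $r$ entries and every real vector $y$, with $\bar y=\sum_i\alpha_iy_i$,*

$$
\sum_i\alpha_i^{1+\gamma}\,y_i^{\langle s-1\rangle}(y_i+\beta\bar y)\ge0. \tag{A.1}
$$

*Proof.* *Step 1: two-point distributions.* For $0<t<1$ and $\Lambda>0$, set

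$$
w=\frac1\beta+\frac{t+1/\beta}{\Lambda},\qquad Q(t,\Lambda)=\frac{\Lambda\,w^{s-1}(1+w)}{t^{s-1}(1-t)} .
$$

This $w$ is determined by requiring that masses $1/(1+\Lambda)$ at $t$ and $\Lambda/(1+\Lambda)$ at $-w$ have mean $-1/\beta$.

Put $g=t/w$ and $D=g(1+w)/(1-t)$. Direct calculation gives

$$
Q=D\Lambda g^{-s},\qquad \Lambda-g=\frac{1+\Lambda}{\beta w},\qquad D-g=gw(1+D).
$$

Hence $g<\min(D,\Lambda)$ and $\Gamma(g,D,\Lambda)=\beta$. Suppose $\Lambda\le r-1$. If $g>1$, the triple is admissible, so $Q\ge1$ by the definition of $s$. If $g\le1$, then $Q\ge g^{2-s}\ge1$. Thus $Q\ge1$ whenever $\Lambda\le r-1$.

*Step 2: the choice of $\gamma$.* The function $\log Q$ is jointly convex in $(\log t,\log\Lambda)$. Indeed, $w$ and $1+w$ are sums of monomials with positive coefficients, and $-\log(1-t)$ is convex in $\log t$. Therefore

$$
\varphi(\lambda)=\inf_{0<t<1}\log Q(t,\mathrm e^\lambda)
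$$

is convex. It is finite because $Q\ge\Lambda\beta^{1-s}$, and it is nonnegative for $\lambda\le\log(r-1)$.

Take a subgradient of $\varphi$ at $\log(r-1)$. If it is nonnegative, then $\varphi\ge0$ everywhere and we put $\gamma=0$. Otherwise let $-\gamma$ be this subgradient. In both cases,

$$
Q(t,\Lambda)\ge\Big(\frac{r-1}{\Lambda}\Big)^{\gamma}\qquad\text{for all }0<t<1,\ \Lambda>0. \tag{A.2}
$$

For fixed $t$ we have $Q=O(\Lambda^{1-s})$ as $\Lambda\to0$, so $\gamma\le s-1$.

*Step 3: reduction to two points.* Inequality (A.1) is clear if $\bar y=0$. Its left side is even and homogeneous in $y$, so otherwise we may assume $\beta\bar y=-1$. It then suffices to show $S_+\ge S_-$, where

$$
S_+=\sum_{y_i<0}\alpha_i^{1+\gamma}|y_i|^{s-1}(1+|y_i|),\qquad
S_-=\sum_{0<y_i<1}\alpha_i^{1+\gamma}y_i^{s-1}(1-y_i).
$$

We may assume $S_->0$, so that $S_+$ has at most $r-1$ terms. Put $\nu=1/(1+\gamma)$. Apply Hölder's inequality to $S_+$, and subadditivity of $z\mapsto z^\nu$ to $S_-$. This gives $S_+^\nu-S_-^\nu\ge\sum_i\alpha_i\Psi(y_i)$, where

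$$
\Psi(y)=\begin{cases}
(r-1)^{\nu-1}\big(|y|^{s-1}(1+|y|)\big)^\nu, & y<0,\\
-\big(y^{s-1}(1-y)\big)^\nu, & 0<y<1,\\
0, & \text{otherwise.}
\end{cases}
$$

For fixed $y$, this lower bound is linear in $\alpha$. The probability vectors with $\sum_i\alpha_iy_i=-1/\beta$ form a polytope whose vertices have at most two nonzero entries. At a vertex, the sum is clearly nonnegative unless one supporting value is some $t\in(0,1)$. In that case the vertex is a distribution from Step 1, and the sum equals

$$
\frac{\big(t^{s-1}(1-t)\big)^\nu}{1+\Lambda}\left[\Big(Q(t,\Lambda)\Big(\frac{\Lambda}{r-1}\Big)^{\gamma}\Big)^{\nu}-1\right].
$$

This is nonnegative by (A.2). ∎

### A.2. The upper bound

Let $\tau=1/\log n\in(0,2)$ and $\beta'=\mathrm e^\tau\beta$. We first show that

$$
\omega_r(\beta')\le\omega_r(\beta)+C\tau, \tag{A.3}
$$

with $C$ depending only on $\beta$.

Let $(g,D,\Lambda)$ be admissible for $\beta'$. Since $\Gamma/g$ increases in $g$, the solution $g_1$ of $\Gamma(g_1,D,\Lambda)=\beta$ satisfies $g_1\ge\mathrm e^{-\tau}g$. Either $g_1\le1$ or $(g_1,D,\Lambda)$ is admissible for $\beta$. In both cases $\log g\le\omega_r(\beta)\log(D\Lambda)+\tau$. Also $\beta'\ge(D+1)/(D-1)$, so $D\Lambda\ge1+2/(\mathrm e^2\beta)$. This proves (A.3).

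Now take $s$ and $\gamma$ from Lemma A.1 applied to $\beta'$. Let $y$ solve (2.2) with $\|\eta\|_\infty\le1$, and put $m_i=x_i^{a}u_i^{1+\gamma}=x_i^{p+q\gamma}$. Multiply (2.2) by $u_i^{1+\gamma}y_i^{\langle s-1\rangle}$ and sum over $i$. We obtain

$$
\sum_e c_e\,u(e)^{1+\gamma}\sum_{i\in e}\alpha_{ie}^{1+\gamma}\,y_i^{\langle s-1\rangle}(y_i+\beta\bar y_e)\le\frac1a\sum_im_i|y_i|^{s-1}.
$$

On the left, write $y_i+\beta\bar y_e=(1-\mathrm e^{-\tau})y_i+\mathrm e^{-\tau}(y_i+\beta'\bar y_e)$. By Lemma A.1, the second part contributes a nonnegative amount on every hyperedge. Hence

$$
a(1-\mathrm e^{-\tau})\sum_im_i|y_i|^s\le\sum_im_i|y_i|^{s-1}\le\Big(\sum_im_i|y_i|^s\Big)^{1-1/s}\Big(\sum_im_i\Big)^{1/s}.
$$

Since $(p+q\gamma)/s\le p+q$, Lemma 2.1 gives, for every $i$,

$$
|y_i|\le\frac{1}{a(1-\mathrm e^{-\tau})}\Big(\frac{\sum_jm_j}{m_i}\Big)^{1/s}\le\frac{(x_+/x_-)^{p+q}}{a(1-\mathrm e^{-\tau})}\;n^{1/s}.
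$$

By (A.3), $n^{1/s}\le\mathrm e^{C}n^{\omega_r(\beta)}$. Also $(1-\mathrm e^{-\tau})^{-1}=O(\log n)$. This proves part (i).

### A.3. The lower bound

Choose an admissible triple $(g,D,\Lambda)$ and $g'\in(1,g)$ with $\log g'/\log(D\Lambda)>\omega$.

*Step 1: a contracting recursion.* For $(\lambda,z,t)$ near $(\Lambda,0,0)$, define $\Phi_\lambda(z,t)=(z',t')$ by

$$
\mathrm e^{qz}+\lambda\,\mathrm e^{qz'}=(1+\lambda)\,\mathrm e^{-qt/b},\qquad
\mathrm e^{t}+D\,\mathrm e^{t'}=(1+D)\,\mathrm e^{az'} . \tag{A.4}
$$

This map is smooth in all three variables, and $\Phi_\lambda(0,0)=(0,0)$. The linearization of $\Phi_\Lambda$ at the origin is

$$
z'=-\frac z\Lambda-\frac{1+\Lambda}{b\Lambda}\,t,\qquad t'=\frac{a(1+D)z'-t}{D}.
$$

Its determinant is $1/(D\Lambda)$. Since $\Gamma(g,D,\Lambda)=\beta$, its trace is

$$
-\frac1\Lambda-\frac1D-\frac{(1+D)(1+\Lambda)}{\beta D\Lambda}=-\frac1g-\frac g{D\Lambda}.
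$$

The eigenvalues are therefore $-1/g$ and $-g/(D\Lambda)$, and the spectral radius is $1/g$. So there are a norm on $\mathbb R^2$, a ball $U$ around the origin in that norm, and an open interval $\mathcal I\ni\Lambda$ such that

$$
\|\Phi_\lambda(z,t)\|\le\|(z,t)\|/g'\qquad\text{for }(z,t)\in U,\ \lambda\in\mathcal I. \tag{A.5}
$$

*Step 2: the layer sizes.* We must realize the real ratios $D$ and $\Lambda$ while keeping weights and degrees bounded. Constants below are independent of the number of layers.

Set $\hat u_0=1$. Let $j_k=1$ if $\Lambda\hat u_k<r-1$, and $j_k=r-1$ otherwise, and put $\hat u_{k+1}=\Lambda\hat u_k/j_k$. Since $1<\Lambda\le r-1$, we have $1\le\hat u_k<r-1$ for all $k$. For a constant $W_0>0$, define

$$
W_{k+1}=Dj_kW_k,\qquad Z_0=W_0,\qquad Z_k=(1+1/D)W_k\ \ (k\ge1),\qquad \hat N_k=Z_k\,\hat u_k^{-a/q}.
$$

Then $W_k\hat u_k=W_0(D\Lambda)^k$, so $\hat N_k=\Theta((D\Lambda)^k)$.

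Fix a large integer $M$, and take $W_0$ so large that $\hat N_k\ge2rM$ for all $k$. Round $\hat N_k$ up to the nearest number of the form

$$
N_k=2r\,m_k\,2^{h_k},\qquad m_k,h_k\text{ integers},\quad M\le m_k<2M,\quad h_k\ge0.
$$

Then $1\le N_k/\hat N_k\le1+1/M$, and $|h_{k+1}-h_k|$ is bounded. Put

$$
X_k=(Z_k/N_k)^{1/a},\qquad \Lambda_k=j_kX_{k+1}^q/X_k^q .
$$

Since $X_k^q=\hat u_k(\hat N_k/N_k)^{q/a}$, the $X_k$ lie between positive constants. Moreover, all $\Lambda_k$ lie in $\mathcal I$ once $M$ is large enough.

*Step 3: the hypergraph.* Take disjoint node sets $V_0,\dots,V_L$ with $|V_k|=N_k$, so that $n=\Theta((D\Lambda)^L)$. For each $k<L$, split both $V_k$ and $V_{k+1}$ into $2^{\min(h_k,h_{k+1})}$ equal blocks, and pair the blocks of $V_k$ with those of $V_{k+1}$. The block sizes are bounded and at least $r$.

Let $E_k$ consist of all sets formed by one node from a block of $V_k$ and $j_k$ nodes from the paired block. Let $E_L$ be a perfect matching on $V_L$. Every hyperedge has at most $r$ nodes, and degrees are bounded.

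Set $x_i=X_k$ on $V_k$. Set $c_e=W_k/|E_k|$ on $E_k$ for $k<L$, and $c_e=W_L/N_L$ on $E_L$. Define $\xi_e=c_e\|x|_e\|_q^{b}$.

At a node of $V_k$, the contributions $c_e$ from $E_k$ sum to $W_k/N_k$. For $k\ge1$, those from $E_{k-1}$ sum to $j_{k-1}W_{k-1}/N_k=W_k/(DN_k)$. The total is $Z_k/N_k=X_k^a$, so $x$ is the score.

The weights lie between positive constants. Multiplying them all by a constant puts the hypergraph in some $\mathcal H(r,\Delta)$. This multiplies all scores by a constant and does not affect relative perturbations.

*Step 4: the perturbation.* Choose $\delta>0$ such that $(z,az)\in U$ for $|z|\le\delta$. For such $z$, put

$$
(z_0,t_0)=(z,az),\qquad (z_{k+1},t_{k+1})=\Phi_{\Lambda_k}(z_k,t_k)\quad(0\le k<L).
$$

Multiply the entries of $x$ on $V_k$ by $\mathrm e^{z_k}$. Multiply the weights on $E_L$ by $\mathrm e^{\eta}$, where $\eta=t_L+bz_L$, and keep all other weights fixed.

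Then $c_e$ is multiplied by $\mathrm e^{t_k}$ on every $E_k$. For $k<L$ this is the first equation of (A.4), and for $k=L$ it follows from the choice of $\eta$. Hence (2.1) holds on $V_0$ because $t_0=az_0$, and it holds on the other layers by the second equation of (A.4). By uniqueness, the new vector is the score for the new weights.

The scores on $V_0$ have been multiplied by $\mathrm e^z$, while (A.5) gives

$$
|\eta|\le C|z|\,(g')^{-L}\le|z|\,n^{-\omega}
$$

for all large $L$. Letting $z\to0$ gives $\kappa(H)\ge n^\omega$. This proves part (ii). ∎
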